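# BOUNDED IN RANGE, UNKNOWN IN STEP: THE STABILITY MARGIN OF LEARNED COMPENSATION ON A DRIFTING FEEDER

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverters on a shared feeder can cancel their mutual reaction if they know its current gain. The analysis of PACT expresses the compensation residual through an estimation error and derives a stability margin when that error is zero. We determine what is achievable when the gains must be learned in closed loop. Let $\Lambda$ bound the change of the loop gain per step. On every radial feeder, the critical value of $\Lambda$ is $e^{W(1/e)}=1.3211\ldots$ for worst-case or mean-square stability, where $W$ is Lambert's function, and $2$ for stability in probability. These thresholds are exact up to a factor $1+O(\dot A)$, where $\dot A$ bounds the slope of the driver. We find the threshold for every moment, and the exponential order of the best peak residual below it. The compensators use the executed actions that the fleet already broadcasts and need no excitation assumption. The lower bounds cover all causal compensators.

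## 1 Introduction

In interaction-mediated nonstationarity (Anonymous, 2027), an external driver $A(t)\in[0,1]$ rescales the coupling between agents. PACT estimates the coupling and subtracts a fraction $g$ of the predicted disturbance. Theorem 4.1 of that paper splits the residual into an uncompensated part and an estimation error. Its Corollary C.10 controls the error under persistent excitation and bounded regressors, which presupposes a bounded loop. Its Proposition C.12 treats the loop itself: with exact estimates, the critical severity of a linear feeder is multiplied by $1/(1-g)$, and is infinite at full trust.

No causal estimator knows the current value of a drifting gain. These results therefore leave open how small the residual can be, and whether it can be kept bounded, when the estimate is learned.

**Three regimes.** Let $\Theta$ be the peak loop gain of the uncompensated fleet, let $|A(t)-A(t-1)|\le\dot A$, and put $\Lambda=\Theta\dot A$. For fixed $\Lambda$ and small $\dot A$, we show that the smallest achievable worst-case residual is

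$$
\begin{aligned}
&\text{at most polynomial in } 1/\dot A &&\text{if } \Lambda<1,\\
&\text{finite but exponential in } 1/\dot A &&\text{if } 1<\Lambda<e^{W(1/e)},\\
&\text{infinite} &&\text{if } \Lambda>e^{W(1/e)}.
\end{aligned}
$$

**Why estimation alone falls short.** Even a fleet that knows the previous gain exactly, and cancels it, faces a loop gain of up to $\Lambda$. This rule stops at $\Lambda=1$.

**Our approach.** We *hedge* the forecast by shifting it toward the middle of the driver's range. Inward moves of the driver then contract the loop. Outward moves expand it, but a bounded driver cannot make them forever. Randomising the shift improves the margin further. The unknown class gains are learned from a probe, because on a radial feeder one well-chosen injection reveals the whole coupling matrix.

**Contributions.**

1. **The optimal residual and margin** with learned estimates, for every moment and every radial feeder (Theorem 4.2). The thresholds do not depend on the fleet size, the number of classes or the layout.
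2. **Smooth drivers.** The same critical constants govern bounds on differences of any order (Theorem 4.4).
3. **Independent drift.** For finite moments $p\ge1$, the polynomial regime still extends to exactly $\Lambda=1$ when the class gains drift separately (Theorem 4.5).

## 2 Related Work

**Adaptive control under drift.** Projection-based controllers tolerate sufficiently slow parameter variation (Miller, 2017; Shahab & Miller, 2019). Yu et al. (2023) use convex body chasing to stabilise unknown time-varying linear systems without excitation, and theirs is the closest guarantee to ours. Their plants are more general, but their condition is only sufficient, with constants that depend on the dimension and the parameter set. We obtain matching necessary and sufficient conditions on the feeder, free of both.

**Limits of feedback.** Critical growth exponents are known for nonlinear plants with fixed unknown parameters (Guo, 1997; Liu, 2026), and Ho (2026) computes the minimax value for a scalar plant with a fixed unknown coefficient. The uncertainty threshold principle (Athans et al., 1977) and control capacity (Ranade & Sahai, 2017) concern independent parameters with a known law. The idea of a family of thresholds indexed by the moment comes from the latter. Our driver is an arbitrary bounded path, and the constant $e^{W(1/e)}$ arises from the interplay of its range and slope.

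**Hedging and potential theory.** We take the idea of hedging with the arcsine law from work on random stepsizes (Altschuler & Parrilo, 2024, and references therein). The equalising property of the beta laws is due to Pólya & Szegő (1931), and our construction of the optimal hedge adapts the variational method for potentials with external fields (Saff & Totik, 1997). Our weights are parameter-dependent Lyapunov functions, as used for rate-bounded uncertainty by Gahinet et al. (1996).

**Probing.** Identifying a feeder by inverter probing is due to Cavraro & Kekatos (2018). We need a single-injection version for matrices whose diagonal has been removed.

## 3 Problem Setting

We use the linear feeder model of Anonymous (2027, Proposition C.12). There are $n$ inverters on a tree whose branches fall into $r$ classes. For $i\ne j$, $S_m[i,j]$ sums $X_b/V_b^2$ over the class-$m$ branches $b$ shared by the paths from the substation to $i$ and $j$, and $S_m[i,i]=0$. With $D$ the diagonal matrix of ratings, class gains $\mathrm{send}_m$ and $G=D\sum_m\mathrm{send}_mS_m$, the executed reactive powers at severity $\sigma$ and reaction gain $k$ obey

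$$q^{\rm ex}(t)=q^{\rm sent}(t)-\sigma kA(t)\,G\,q^{\rm ex}(t-1).$$

Let $\mathcal H=\operatorname{span}\{D^{1/2}S_mD^{1/2}\}$, a space of symmetric matrices that we assume nonzero. Multiplying by $D^{-1/2}$ gives

$$q_t=c_t+u_t+M_tq_{t-1},\qquad M_t=a_tH,\qquad a_t=\Theta A(t). \tag{1}$$

Here $c_t$ is the host's command, $u_t$ the correction, $\Theta=\sigma k\rho(G)>0$, and $H\in\mathcal H$ has $\|H\|=1$. The residual is $\epsilon_t=q_t-c_t$. Norms are Euclidean or the induced operator norm. We write $\nabla a_t=a_t-a_{t-1}$ and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$, with the essential supremum at $p=\infty$.

**Definition 3.1 (Optimal residual).** An *instance* consists of a unit $H\in\mathcal H$, a driver $A:\mathbb Z\to[0,1]$ with $|\nabla A|\le\dot A$, and $q_0,c_1,c_2,\ldots$ of norm at most one. A *compensator* chooses $u_t$ measurably from $q_0,\dots,q_{t-1}$ and a random seed. It knows $\mathcal H$ and the bounds $\Theta,\dot A$, but not the instance, which is fixed before the seed is drawn. For $0<p\le\infty$,

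$$\mathcal R_p=\inf_{\text{compensators}}\ \sup_{\text{instances}}\ \sup_{t\ge1}\|\epsilon_t\|_p .$$

Executed actions are broadcast, so agents that share the seed can each run the compensator and apply their own coordinate. In particular, they all know $z_t=q_t-u_t=M_tq_{t-1}+c_t$.

### 3.1 The Rate Function

For $0<p<1$ let $X\sim\mathrm{Beta}(\frac{1-p}2,\frac{1-p}2)$, and for $p=1$ let $X$ be uniform on $\{0,1\}$. Define

$$\lambda_p(\tau)=e^{\tau}\max_{0\le L\le2}L\left(\frac{\mathbb EX^p}{\mathbb Ee^{p\tau LX}}\right)^{1/p},\qquad\tau\ge0, \tag{2}$$

and set $\lambda_p=\lambda_1$ for $p>1$. This function decreases strictly on $[0,1]$ and is minimal at $1$ (Lemma A.1). Put $\Lambda_p^-=1/\lambda_p(0)$ and $\Lambda_p^+=1/\lambda_p(1)$. The same lemma gives

$$\Lambda_p^-=1,\quad\Lambda_p^+=e^{W(1/e)}\quad(p\ge1),\qquad\lim_{p\to0}\Lambda_p^\pm=2. \tag{3}$$

## 4 Hedged Compensation

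**Identification from one snapshot.** For $q\in\mathbb R^n$ let $\gamma(q)=\min\{\|Mq\|:M\in\mathcal H,\ \|M\|=1\}$.

**Proposition 4.1 (One injection determines the coupling).** Let $q^\circ$ be the unit vector along $D^{-1/2}(2,4,\dots,2^n)^\top$. On every radial feeder, $\gamma:=\gamma(q^\circ)\in(0,1]$.

**The learning stage.** Fix an accuracy $\delta\in(0,1]$, and put $B=1+\Theta$ and $R=1+6/(\gamma\delta)$. Each step $t$ is of one of three types.

- If step $t-1$ was a probe, step $t$ is a *reading*, with $u_t=0$.
- Otherwise, if $\|q_{t-1}\|>R$, it is a *probe*, with $u_t=(2B/\gamma)\|q_{t-1}\|\,q^\circ$.
- Otherwise it is *idle*, with $u_t=0$.

The stage ends at the first reading $t_0$ with $\|q_{t_0}\|>R$, if there is one. Then let $\hat M$ minimise $\|q_{t_0}-Mq_{t_0-1}\|$ over $\mathcal H$, and set $\hat H=\hat M/\|\hat M\|$.

**The hedging stage.** For $t\ge t_0$ put $x_t=\hat Hq_{t-1}$, and let $\hat a_t$ minimise $\|z_t-ax_t\|$ over $a\in[0,\Theta]$, with $\hat a_t=0$ if $x_t=0$. For $t>t_0$ the correction is

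$$u_t=-\tilde a_tx_t,\qquad\tilde a_t=\hat a_{t-1}+s_t\Lambda\beta_t, \tag{4}$$

where $s_t=1$ if $\hat a_{t-1}\le\Theta/2$ and $s_t=-1$ otherwise. For $p\le1$ and a chosen $\tau\in[0,1]$, the hedges $\beta_t\in[-1,1]$ are independent draws from a law satisfying

$$e^{p\tau w}\,\mathbb E|w-\beta|^p\le\lambda_p(\tau)^p\qquad\text{for all }|w|\le1. \tag{5}$$

Lemma A.3 provides this law. For $p\ge1$ we use the law for $p=1$, which is a point mass. At $\tau=1$ it is $\beta=1-W(1/e)\approx0.72$.

**Theorem 4.2 (Optimal residual and stability margin).** Fix any radial feeder, $0<p\le\infty$ and $0<\dot A<1/2$. Let $\Lambda=\Theta\dot A$, $\kappa=2\dot A/(1-2\dot A)$ and $\tau\in[0,1]$. Below, $C$ depends only on $(p,\Lambda,\tau)$.

**(i) Achievability.** If $\Lambda\lambda_p(\tau)<1$, hedged compensation gives
$$\mathcal R_p\le C\gamma^{-2}(1+\Theta)^5\,e^{\tau/(2\dot A)}.$$

**(ii) Necessary residual.** If $\Lambda\lambda_p(\tau)>1$, then $\mathcal R_p\ge C^{-1}e^{\tau/(2\dot A)}$.

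**(iii) Moment threshold.** $\mathcal R_p<\infty$ if $\Lambda<\Lambda_p^+$, and $\mathcal R_p=\infty$ if $\Lambda>e^\kappa\Lambda_p^+$.

**(iv) Threshold in probability.** If $\Lambda<2$, some compensator keeps $\epsilon_t$ bounded in probability, uniformly over time and instances. If $\Lambda>2e^\kappa$, every compensator has an instance on which $\|\epsilon_t\|$ grows at least exponentially, almost surely.

The lower bounds hold for each fixed $H$, even if the compensator is told $H$, the commands and all past values of the driver.

**Corollary 4.3 (Exponential order of the residual).** For fixed $\Lambda>0$,

$$\lim_{\dot A\to0}2\dot A\log\mathcal R_p=\begin{cases}0,&\Lambda\le\Lambda_p^-,\\ \text{the root }\tau\in(0,1)\text{ of }\Lambda\lambda_p(\tau)=1,&\Lambda_p^-<\Lambda<\Lambda_p^+,\\ \infty,&\Lambda>\Lambda_p^+.\end{cases}$$

The critical severity under learning is thus $\Lambda_p^+/(k\rho(G)\dot A)$, up to the factor $e^\kappa$.

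**Smooth drivers.** Polynomial extrapolation lets a higher difference take the place of the slope.

**Theorem 4.4 (Every order of smoothness).** Fix $\ell\ge2$. Replace the slope bound in Definition 3.1 by $|\nabla^\ell A|\le\dot A_\ell$, and put $\Lambda=\Theta\dot A_\ell$. If $\Lambda<\Lambda_p^+$, then $\mathcal R_p<\infty$. For each fixed $\Lambda>\Lambda_p^+$, $\mathcal R_p=\infty$ once $\dot A_\ell$ is small enough. In the same sense, $2$ is the threshold for stability in probability.

**Independent drift.** Proposition 4.1 also lets the fleet identify the coupling afresh at every step, so the classes need not share a driver.

**Theorem 4.5 (Separately drifting gains).** In Eq. (1), let $M_t\in\mathcal H$ be any fixed sequence with $\|M_t\|\le\Theta$ and $\|M_t-M_{t-1}\|\le\Lambda$.

**(i)** If $\Lambda<1$ and $1\le p<\infty$, some compensator has $\sup_t\|\epsilon_t\|_p\le C(1+\Theta)^{(p+1)r+1}$, where $C$ depends only on $(p,\Lambda,\mathcal H)$. For $\Lambda>1$ no bound polynomial in $\Theta$ is possible.

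**(ii)** Suppose the agents also broadcast their measured excess, so that $M_tq_{t-1}$ is known after step $t$. Let $g\in[0,1]$ satisfy $\varrho:=(1-g)\Theta+g\Lambda<1$. Then compensation with trust $g$ and a vanishing dither gives $\limsup_t\|\epsilon_t\|\le\varrho/(1-\varrho)$ almost surely.

With a single driver, the condition in (ii) reads $\sigma k\rho(G)<1/(1-g+g\dot A)$. As $\dot A\to0$ this recovers PACT's factor $1/(1-g)$ at the driver's peak, now with learned estimates.

## 5 Margins on MAPDN

Anonymous (2027) reports $k\rho(G)=0.675$ for the 22-inverter feeder. Its solar driver is a $\sin^2$ arc of 240 steps, so we take $\dot A=\pi/240$, for which $e^\kappa<1.028$. The table evaluates the formulas above and involves no simulation. Its first two rows are that paper's figures at the driver's peak.

| Compensation | Criterion | Critical severity $\sigma$ |
|---|---|---|
| None | stability | 1.48 |
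| Exact estimates, $g=0.9$ | stability | 14.8 |
| Best causal | worst case, or any moment $p\ge1$ | between 149.5 and 153.6 |
| Best causal | in probability | between 226.3 and 232.6 |

The polynomial regime for $p\ge1$ extends to $\sigma\approx113$.

## 6 Limitations and Future Work

Like the proposition we strengthen, our results concern the linear model with exogenous commands and no saturation. Probes and transients may exceed a real inverter's limits, and $\gamma$ may be small on a large feeder. Our compensator also differs from PACT's local recursion: each agent holds the whole layout and knows $\Theta$ and $\dot A$. The lower bounds apply to a class of drivers, and a method tailored to one periodic driver can exceed them on that driver.

The position of the threshold within the factor $e^\kappa$ remains open. For separately drifting gains and $1\le p<\infty$, we locate the end of the polynomial regime exactly, but the limiting stability threshold only within $[1,e^{W(1/e)}]$.

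## 7 Conclusion

When the coupling must be learned, the margin of a radial feeder is set by how fast its loop gain changes. The critical rate is $e^{W(1/e)}$ in the worst case and $2$ in probability, and both are approached by deliberately offsetting the forecast.

## A Proofs

### A.1 The one-step game

In this subsection $0<p\le1$ and $\mu_p=\mathbb EX^p$.

**Lemma A.1 (Shape of the rate function).** There is $L_p\in(1,2)$ such that the maximum in Eq. (2) is attained at $L(\tau)=\min\{2,L_p/\tau\}$. The function $\lambda_p$ is continuous, decreases strictly on $[0,1]$ and increases on $[1,\infty)$. Moreover, Eq. (3) holds.

*Proof.* Let $h(L)=L(\mu_p/\mathbb Ee^{pLX})^{1/p}$. Then
$$(\log h)'(L)=\frac1L-\frac{\mathbb E[Xe^{pLX}]}{\mathbb Ee^{pLX}}.$$
For $L>0$ the last ratio is increasing and lies in $(\frac12,1)$. So $h$ increases up to some $L_p\in(1,2)$ and then decreases. For $\tau>0$ the quantity maximised in Eq. (2) is $h(\tau L)/\tau$, which gives $L(\tau)$. Since $2X-1$ is symmetric,

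$$\lambda_p(\tau)=\begin{cases}2\big(\mu_p/\mathbb E\cosh(p\tau(2X-1))\big)^{1/p},&\tau\le L_p/2,\\ h(L_p)\,e^\tau/\tau,&\tau\ge L_p/2.\end{cases}$$

The monotonicity follows because $L_p/2<1$.

For $p=1$ we have $\lambda_1(0)=1$ and $h(L)=L/(1+e^L)$. The maximiser solves $(L-1)e^L=1$, so $L_1=1+W(1/e)$, $h(L_1)=e^{-L_1}$ and $\lambda_1(1)=e^{-W(1/e)}$.

For $p<1$, $\mu_p=\Gamma(\frac{1+p}2)\Gamma(1-p)/\Gamma(\frac{1-p}2)$. As $p\to0$,
$$p^{-1}\log\mu_p\to(\log\Gamma)'(\tfrac12)-(\log\Gamma)'(1)=-\log4,$$
so $\lambda_p(0)\to\frac12$. Taking $L=2$ in Eq. (2) and using $\cosh p\le e^{p^2/2}$ gives $e^{-p/2}\lambda_p(0)\le\lambda_p(1)\le\lambda_p(0)$. □

**Lemma A.2 (Equalisation; Pólya & Szegő, 1931).** $\mathbb E|X-b|^p\ge\mu_p$ for all real $b$, with equality on $[0,1]$.

*Proof.* Clipping $b$ to $[0,1]$ does not increase $|X-b|$, so it suffices to prove the equality. It is immediate for $p=1$. For $p<1$, the derivative in $b\in(0,1)$ is proportional to
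$$\int_0^1\operatorname{sign}(x-b)\,|x-b|^{p-1}\big(x(1-x)\big)^{-(1+p)/2}\,dx .$$
Differentiation is justified by Fubini's theorem, since the integral of the absolute value is locally bounded in $b$. Substituting $\frac x{1-x}=e^s\frac b{1-b}$ gives
$$\big(b(1-b)\big)^{(p-1)/2}\int_{\mathbb R}\operatorname{sign}(s)\,|2\sinh(s/2)|^{p-1}\,ds=0 .$$
By continuity the function is constant on $[0,1]$, with value $\mu_p$ at $0$. □

**Lemma A.3 (Value of the game).** Let $\tau\ge0$.

**(i)** Some law on $[-1,1]$ satisfies Eq. (5). For $p=1$ it can be taken to be a point mass.

**(ii)** For real random variables $U,V$ with finite $p$-th moments, some deterministic $w\in[1-L(\tau),1]$ satisfies $e^{\tau w}\|U+wV\|_p\ge\lambda_p(\tau)\|V\|_p$.

*Proof.* (i) Put $K=e^{-p\tau}\lambda_p(\tau)^p$. By weak compactness, some probability measure $\nu$ on $[0,2]$ maximises
$$\iint|x-y|^p\,d\nu(x)\,d\nu(y)-2K\int e^{p\tau x}\,d\nu(x).$$
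Let $F(x)=\int|x-y|^p\,d\nu(y)-Ke^{p\tau x}$ and $F^*=\int F\,d\nu$. Perturbing $\nu$ toward a point mass shows that $F\le F^*$ on $[0,2]$. By continuity, $F=F^*$ on the support of $\nu$.

To the left of the support $F$ is strictly decreasing, so the support contains $0$. On any gap in the support, $F$ is concave with endpoint values $F^*$, and hence equals $F^*$. Therefore $F=F^*$ on $[0,L]$, where $L$ is the largest point of the support. By Lemma A.2 and Eq. (2),
$$F^*=\mathbb EF(LX)=\mu_pL^p-K\,\mathbb Ee^{p\tau LX}\le0 .$$
Thus $F\le0$ on $[0,2]$. This is Eq. (5) with $w=1-x$ and $\beta=1-y$, $y\sim\nu$. For $p=1$, Jensen's inequality lets us replace $\beta$ by its mean.

(ii) Let $L=L(\tau)$ and $\tilde w=1-LX$, with $X$ independent of $(U,V)$. Applying Lemma A.2 conditionally on $(U,V)$,
$$\mu_pL^p\,\mathbb E|V|^p\le\mathbb E|U+\tilde wV|^p\le\mathbb Ee^{-p\tau\tilde w}\max_{1-L\le w\le1}e^{p\tau w}\,\mathbb E|U+wV|^p .$$
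The maximum exists by continuity, and $\mu_pL^p/\mathbb Ee^{-p\tau\tilde w}=\lambda_p(\tau)^p$. □

### A.2 Identification

*Proof of Proposition 4.1.* Let $\mathcal T$ consist of $\{1,\dots,n\}$ and the sets of two or more inverters that lie downstream of a branch. Any two members are nested or disjoint. Every $S\in\operatorname{span}\{S_m\}$ can be written as
$$S=\sum_{T\in\mathcal T}\theta_T\big(\mathbf 1_T\mathbf 1_T^\top-\operatorname{diag}\mathbf 1_T\big).$$
Let $y_i=2^i$ and $y(T)=\sum_{i\in T}y_i$, so that distinct sets have distinct sums. It suffices to show that $Sy=0$ implies $S=0$.

For $T\in\mathcal T$ define the affine function $f_T(\xi)=\sum_{T'\supseteq T}\theta_{T'}(y(T')-\xi)$. We show $f_T\equiv0$ by induction on $|T|$. The children of $T$ are its maximal proper subsets among the singletons and the members of $\mathcal T$. They partition $T$, so there are at least two.

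For a child $\{i\}$, we have $f_T(y_i)=(Sy)_i=0$. For a child $T_1\in\mathcal T$, we have $f_T(y(T_1))=f_{T_1}(y(T_1))=0$ by induction. So $f_T$ has two distinct zeros and vanishes identically. Its slope gives $\sum_{T'\supseteq T}\theta_{T'}=0$ for every $T$, and hence every $\theta_T=0$. □

**Lemma A.4 (The learning stage).** Throughout this stage, $\|q_t\|\le Q:=3B^3R/\gamma$. If it ends, then $\|\hat H-H\|\le\delta$.

*Proof.* An idle step gives $\|q_t\|\le1+\Theta R\le BR$. Every probe follows an idle step, since $q_0$ and the readings before $t_0$ have norm at most $R$. At a probe, $\|q_t-u_t\|\le B\|q_{t-1}\|$, so $\|q_t\|\le(3B/\gamma)\|q_{t-1}\|\le Q/B$. The next reading therefore has norm at most $1+\Theta Q/B\le Q$.

At a probe we also have, for every $M\in\mathcal H$,
$$\|Mq_t\|\ge(2B-B)\|M\|\|q_{t-1}\|\ge(\gamma/3)\|M\|\|q_t\|.$$
Apply this to $q=q_{t_0-1}$. Least squares is an orthogonal projection, so $\|(\hat M-M_{t_0})q\|\le\|c_{t_0}\|\le1$, and hence $\|\hat M-M_{t_0}\|\le3/(\gamma\|q\|)$. On the other hand, $\|M_{t_0}\|\ge(R-1)/\|q\|$. The relative error of $\hat M$ is thus at most $\delta/2$. Normalising at most doubles it, and $M_{t_0}/\|M_{t_0}\|=H$. □

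### A.3 Achievability

*Proof of Theorem 4.2(i).* Assume $p\le1$. The compensator for $p=1$ is deterministic, so it also covers $p>1$. Choose $\eta\in(0,1]$ such that
$$\chi:=\big(e^{2\eta}\Lambda\lambda_p(\tau)\big)^p+(e\eta)^p+(e^2\eta)^p<1,$$
and take $\delta=\eta^2/(9B^2)$. Then $9B/\eta\le Q\le189B^5/(\gamma\eta)^2$.

*Estimation error.* For $t\ge t_0$ put $\xi_t=c_t+a_t(H-\hat H)q_{t-1}$ and $\zeta_t=|\hat a_t-a_t|$, and let $\tilde a_{t_0}=0$. Then

$$z_t=a_tx_t+\xi_t,\qquad q_t=(a_t-\tilde a_t)x_t+\xi_t,\qquad\|\xi_t\|\le1+\Theta\delta\|q_{t-1}\|. \tag{6}$$

Projection onto the segment $[0,\Theta]x_t$ is nonexpansive, so $\zeta_t\|x_t\|\le\|\xi_t\|$. Since $\zeta_t\le\Theta$ and $|a_t-\tilde a_t|\le2\Theta$,

$$\zeta_t\|q_t\|\le3\Theta\|\xi_t\|. \tag{7}$$

This inequality replaces persistent excitation: the estimate can be poor only when the state it will multiply is small.

*One step.* For $t>t_0$ let $w_t=s_t\nabla a_t/\Lambda\in[-1,1]$ and $E_t=\{\zeta_{t-1}\le\eta\Lambda\}$. Both are determined before $\beta_t$ is drawn. We have $|a_t-\tilde a_t|\le\Lambda|w_t-\beta_t|+\zeta_{t-1}$, and off $E_t$ the first term is at most $2\zeta_{t-1}/\eta$. By Eqs. (6) and (7),

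$$\begin{aligned}\|q_t\|&\le\mathbf 1_{E_t}\Lambda|w_t-\beta_t|\,\|q_{t-1}\|+(9\Theta/\eta)\|\xi_{t-1}\|+\|\xi_t\|\\&\le\mathbf 1_{E_t}\Lambda|w_t-\beta_t|\,\|q_{t-1}\|+\eta\|q_{t-1}\|+\eta\|q_{t-2}\|+Q .\end{aligned}$$

*Weighting.* Let $\phi_t=(\tau/\Lambda)(\Theta/2-|a_t-\Theta/2|)$. Then $0\le\phi_t\le\tau/(2\dot A)$ and $|\nabla\phi_t|\le1$. The choice of $s_t$ gives
$$s_t(a_{t-1}-\Theta/2)\le-|a_{t-1}-\Theta/2|+2\zeta_{t-1}.$$
Also $-|a_t-\Theta/2|\le s_t(a_t-\Theta/2)$. Hence $\nabla\phi_t\le\tau w_t+2\eta$ on $E_t$. With $Y_t=e^{\phi_t}\|q_t\|$ and $\bar Q=Qe^{\tau/(2\dot A)}$, we obtain
$$Y_t\le e^{2\eta}\Lambda e^{\tau w_t}|w_t-\beta_t|\,Y_{t-1}+e\eta Y_{t-1}+e^2\eta Y_{t-2}+\bar Q .$$
Take $p$-th powers, which are subadditive, and apply Eq. (5) conditionally on the past:
$$\mathbb EY_t^p\le\chi\max\{\mathbb EY_{t-1}^p,\mathbb EY_{t-2}^p\}+\bar Q^p .$$
Lemma A.4 gives $Y_t\le\bar Q$ during the learning stage, whether or not it ends. By induction, $\mathbb EY_t^p\le\bar Q^p/(1-\chi)$ for all $t$. Finally, $\|\epsilon_t\|\le Y_t+1$. □

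Taking $\tau=1$ proves the first claim of (iii). If $\Lambda<2$, then $\Lambda<\Lambda_p^-$ for some $p>0$ by Eq. (3). Part (i) with $\tau=0$ and Markov's inequality then prove the first claim of (iv).

### A.4 Lower bounds

Since $\|\cdot\|_p\ge\|\cdot\|_1$ for $p\ge1$, assume $p\le1$. Fix a compensator and $H$. By symmetry, $H$ has a unit eigenvector $f$ with eigenvalue $\iota=\pm1$. Take $q_0=f$ and $c_t=0$, and put $v_t=f^\top q_t$, so that $\|\epsilon_t\|\ge|v_t|$.

Let $N=1/(2\dot A)>1$, so that $\kappa=1/(N-1)$. Write $a_t=\Theta/2+\Lambda y_t$, with $y_t=0$ for $t\le0$. The driver is admissible when $|y_t|\le N$ and $|\nabla y_t|\le1$. By Eq. (1),

$$v_t=U_t+\iota\Lambda(\nabla y_t)\,v_{t-1},\qquad v_0=1, \tag{8}$$

where $U_t$ and $v_{t-1}$ depend only on the seed and on $y_0,\dots,y_{t-1}$. This remains true if the compensator knows $H$, the commands and the driver's past.

Let $\psi$ be even and convex, with $\psi(0)=0$ and a $2\kappa'$-Lipschitz derivative. Put $\tau_t=|\psi'(y_{t-1})|$. Write $\nabla y_t=w_t$ if $y_{t-1}\le0$ and $\nabla y_t=-w_t$ otherwise, so that positive $w_t$ moves inward. For $|w_t|\le1$,

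$$\psi(y_t)\le\psi(y_{t-1})-\tau_tw_t+\kappa'. \tag{9}$$

Choose the numbers $w_t$ successively by Lemma A.3(ii) at $\tau_t$. If some $U_t$ has infinite $p$-th moment, freezing the driver already gives an infinite residual, so we may exclude this case. By Eqs. (8) and (9), the resulting deterministic path satisfies

$$\|v_t\|_p\ge e^{\psi(y_t)}\prod_{j=1}^t\Lambda\lambda_p(\tau_j)e^{-\kappa'}. \tag{10}$$

*Proof of Theorem 4.2(ii).* Take $\kappa'=\frac12\log(\Lambda\lambda_p(\tau))>0$ and $\psi'(y)=\min\{2\kappa'y,\tau\}$ for $y\ge0$. Follow the construction until $|y_t|>N-1$, and then freeze the driver. This path is admissible. Since $\tau_j\le\tau\le1$, each factor of the product in Eq. (10) is at least $e^{\kappa'}$.

If the construction never stops, the residual is unbounded. If it stops at $t$, then
$$\log\|v_t\|_p\ge\psi(y_t)\ge\tau(N-1)-\tau^2/(4\kappa').\qquad\square$$

*Proof of Theorem 4.2(iii), second claim.* Take $\psi(y)=\kappa y^2$ and $\kappa'=\kappa$. If $|y_{t-1}|\le N-1$, every step is admissible. Otherwise $\tau_t>2$, so $L(\tau_t)<1$ and $w_t\in(0,1]$. The step is then inward, and $|y_t|\le\max\{|y_{t-1}|,1\}\le N$. By Lemma A.1 and Eq. (10),
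$$\|v_t\|_p\ge\big(\Lambda\lambda_p(1)e^{-\kappa}\big)^t\to\infty.\qquad\square$$

*Proof of Theorem 4.2(iv), second claim.* Keep $\psi(y)=\kappa y^2$. Let $X_t$ be independent $\mathrm{Beta}(\frac12,\frac12)$ variables, independent of the seed. We use the classical identity $\mathbb E\log|X_t-b|=-\log4$ for $b\in[0,1]$ (Saff & Totik, 1997).

Set $L_t=\min\{2,2/\tau_t\}$ and $w_t=1-L_tX_t$. The path is admissible as in the previous proof. By Eq. (8) and clipping, $|v_t|\ge\Lambda L_t|X_t-b_t|\,|v_{t-1}|$ for some $b_t\in[0,1]$ determined by the seed and the past. By Eq. (9) and $\psi\ge0$,
$$\log|v_t|\ge\sum_{j\le t}Z_j,\qquad Z_j=\log\big(\Lambda L_j|X_j-b_j|\big)+\tau_jw_j-\kappa .$$
The conditional mean of $Z_j$ is
$$\log(\Lambda L_j/4)+\tau_j(1-L_j/2)-\kappa\ \ge\ \log(\Lambda/2)-\kappa>0,$$
where we used $\tau-1\ge\log\tau$. The conditional variances are uniformly bounded, because $\tau_jL_j\le2$ and $\sup_{b\in[0,1]}\mathbb E\log^2|X_j-b|<\infty$.

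The strong law for martingales gives $\liminf_t t^{-1}\log|v_t|>0$ almost surely. By Fubini's theorem, some fixed driver produces this growth for almost every seed. □

*Proof of Corollary 4.3.* For fixed $\Lambda$, $\dot A\log(1+\Theta)\to0$. Lemma A.3(ii) at the first step gives $\mathcal R_p\ge\Lambda\lambda_p(0)$, so the lower limit is nonnegative. In the first case let $\tau\downarrow0$ in (i). In the second, let $\tau$ approach the root from above in (i) and from below in (ii). The third follows from (iii), as $\kappa\to0$. □

### A.5 Smooth drivers and independent drift

*Proof of Theorem 4.4.* As before, assume $p\le1$.

*Achievability.* Keep the learning stage, set $\hat a_t=0$ for $t\le t_0$, and replace the forecast in Eq. (4) by
$$\tilde a_t=\sum_{j=1}^\ell(-1)^{j+1}\binom\ell j\hat a_{t-j}+\Lambda\beta_t,$$
with the hedge for $\tau=1$. Put $q_t=0$ for $t<0$. Let $C$ denote constants that depend on $(p,\ell,\Theta,\Lambda)$ but not on $\delta$. For all $t$,
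$$\|q_t\|\le C\|q_{t-1}\|+Q,\qquad\zeta_t\|q_t\|\le C\delta\|q_{t-1}\|+CQ .$$
For $t>t_0$ these follow as in Eqs. (6) and (7), since $|a_t-\tilde a_t|\le C$. For $t\le t_0$ they follow from $\|q_t\|\le Q$ and $\zeta_t\le\Theta$. Together they give $\zeta_{t-j}\|q_{t-1}\|\le C\delta\|q_{t-j-1}\|+CQ$ for $1\le j\le\ell$.

With $w_t=\nabla^\ell a_t/\Lambda\in[-1,1]$, it follows that for $t>t_0$,
$$\|q_t\|\le\Lambda|w_t-\beta_t|\,\|q_{t-1}\|+C\delta\sum_{j=1}^{\ell+1}\|q_{t-j}\|+CQ .$$
The sequence $\phi_t=\nabla^{\ell-1}a_t/\Lambda$ is bounded and has $\nabla\phi_t=w_t$. By Eq. (5), $Y_t=e^{\phi_t}\|q_t\|$ satisfies
$$\mathbb EY_t^p\le\big((\Lambda\lambda_p(1))^p+C\delta^p\big)\max_{1\le j\le\ell+1}\mathbb EY_{t-j}^p+CQ^p .$$
For small $\delta$ the coefficient is below one, so the moments are bounded. For $\Lambda<2$, take $p$ small and use Markov's inequality.

*Lower bound.* Choose $\Lambda'<\Lambda$ and $N>1$ such that $\Lambda'e^{-1/(N-1)}$ exceeds the threshold in question, $\Lambda_p^+$ or $2$. Let $\mathsf L$ be the lag operator and $\mathsf F=(1-(1-\omega)\mathsf L)^{-1}$, with $\omega\in(0,1)$. On bounded sequences, $\mathsf F$ has norm $1/\omega$, and $\nabla\mathsf F=1-\omega\mathsf L\mathsf F$ has norm at most $2$. By induction on $\ell$,
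$$\nabla^\ell\mathsf F^{\ell-1}=\nabla-\omega\mathsf L\sum_{j=1}^{\ell-1}(\nabla\mathsf F)^j .$$
Given a path with $|y|\le N$ and $|\nabla y|\le1$, set $a=\Theta/2+\Lambda'\mathsf F^{\ell-1}y$. Then
$$|\nabla^\ell a|\le\Lambda'(1+2^\ell\omega N),\qquad|a-\Theta/2|\le\Lambda'N\omega^{1-\ell}.$$
Fix $\omega$ so that the first bound is at most $\Lambda$. The second is at most $\Theta/2$ once $\dot A_\ell=\Lambda/\Theta$ is small, so the driver is admissible.

Finally, $a_t$ equals $\Lambda'\nabla y_t$ plus a function of earlier values of $y$. Thus Eq. (8) holds with $\Lambda'$, and the proofs of (iii) and (iv) in Section A.4 apply with this $N$ and $\kappa=1/(N-1)$. □

*Proof of Theorem 4.5.* Let $d=\dim\mathcal H\le r$. By Proposition 4.1 there is a linear map $J:\mathbb R^n\to\mathcal H$ with $J(Mq^\circ)=M$ on $\mathcal H$. Define the endomorphism $T_q(M)=J(Mq)$ of $\mathcal H$. Since $T_{y+\xi q^\circ}=T_y+\xi I$, the function $\xi\mapsto\det T_{y+\xi q^\circ}$ is a monic polynomial of degree $d$ for every $y$. Let $\upsilon_t$ be independent and uniform on $[-1,1]$.

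(i) Put $\eta=(1-\Lambda)/3$, $\alpha=(\eta/(2B))^p$ and $m_t=\max\{1,\|q_t\|\}$. Let $\hat M_0=0$, and let $\hat M_t$ minimise $\|z_t-Mq_{t-1}\|$ over $\{M\in\mathcal H:\|M\|\le\Theta\}$, with ties broken by least Frobenius norm. Projection is nonexpansive, so $\|(\hat M_t-M_t)q_{t-1}\|\le1$. Use
$$u_t=-\hat M_{t-1}q_{t-1}+\eta\upsilon_tm_{t-1}q^\circ .$$
Then $m_t\le2Bm_{t-1}$, and $q_t/m_{t-1}=y+\eta\upsilon_tq^\circ$ for some $y$ determined by the past.

With conditional probability at least $1-\alpha$, the number $\eta\upsilon_t$ is at distance at least $\eta\alpha/d$ from all $d$ roots of the polynomial above. In that case $|\det T_{q_t/m_{t-1}}|\ge(\eta\alpha/d)^d$. All singular values of this map are at most $CB$, so the smallest is at least $(\eta\alpha/d)^d(CB)^{1-d}$. Hence
$$\gamma(q_t)\ge\gamma_0m_{t-1},\qquad\gamma_0=C^{-1}\alpha^dB^{1-d}\le1 .$$

Let $I_t$ indicate the failure of this inequality. If $I_t=0$, then $\|\hat M_{t+1}-M_{t+1}\|\le1/(\gamma_0m_{t-1})$, while $m_{t+1}\le4B^2m_{t-1}$. Therefore, for $t\ge1$,
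$$m_{t+2}\le(\Lambda+\eta+2\Theta I_t)\,m_{t+1}+5B^2/\gamma_0,\qquad m_2\le4B^2 .$$
Conditionally on the past before step $t$, the factor in parentheses has $L^p$ norm at most $\Lambda+\eta+2\Theta\alpha^{1/p}\le1-\eta$. By successive conditioning, a product of $j$ consecutive factors has $L^p$ norm at most $(1-\eta)^j$. Unrolling the recursion and applying Minkowski's inequality gives
$$\|m_t\|_p\le5B^2/(\gamma_0\eta)\le CB^{(p+1)d+1},$$
and $\|\epsilon_t\|\le2m_t$.

For $\Lambda>1$, the class contains the instances of Definition 3.1 with $\dot A=\Lambda/\Theta$. Theorem 4.2(ii) with a small $\tau>0$ gives a lower bound exponential in $\Theta$.

(ii) Let $\hat M_0=0$, and let $\hat M_t\in\mathcal H$ be the solution of $Mq_{t-1}=M_tq_{t-1}$ with least Frobenius norm. Use $u_t=-g\hat M_{t-1}q_{t-1}+2^{-t}\upsilon_tq^\circ$. A monic polynomial has finitely many roots, so almost surely $\gamma(q_t)>0$ for all $t\ge1$, and $\hat M_t=M_t$ for all $t\ge2$. For $t\ge3$,
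$$\epsilon_t=\big((1-g)M_t+g(M_t-M_{t-1})\big)q_{t-1}+2^{-t}\upsilon_tq^\circ .$$
Thus $\|\epsilon_t\|\le\varrho(1+\|\epsilon_{t-1}\|)+2^{-t}$, and iterating proves the claim. □
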